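# On the optimality of the logarithmic cortical map under Gaussian saccadic errors

Claude

*Autonomous unpublished manuscript*

The primate visual cortex represents the visual field approximately through the complex logarithm. Koulakov (2010) proposed that this map is selected because it brings a target to the fovea in the fewest saccades, and supported the proposal by comparing power laws. Here we compare the logarithmic map with all maps of the same area, including anisotropic and irregular ones. We assume that saccades use no memory and have unbiased Gaussian errors, with a sensory part set by the map and an isotropic motor part proportional to eccentricity. For relative errors $\sigma\le0.29$, in the limit of a large ratio of field size to fovea size, we prove that there is a single threshold. If the sensory share of the error variance is below it, the logarithmic map is the asymptotically unique optimum, so that both its exponent and its conformality follow from the search task. Above the threshold, other maps are faster by a fixed fraction on arbitrarily large fields. The threshold is of order $1/\ln(1/\sigma)$. In particular, without motor noise and for $\sigma\le0.17$, the logarithmic map loses to a pattern of concentric rings.

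The areal magnification factor $M$ is the amount of cortex devoted to a unit area of the image. Its dependence on eccentricity $E$ is usually fitted by

$$M\propto E^{-2\alpha},\qquad \alpha\approx1 \tag{1}$$

(Daniel and Whitteridge, 1961; Van Essen et al., 1984). A conformal map with $\alpha=1$ is the complex logarithm (Schwartz, 1977). Koulakov (2010) obtained $\alpha\approx1$ by minimizing the number of saccades at a fixed number of ganglion cells, or equivalently at fixed cortical area. That calculation assumes isotropy, rotational symmetry and the form (1), and it treats errors as deterministic. It leaves open whether fast search selects the logarithmic map once these assumptions are dropped.

Other accounts derive the map from symmetry requirements (Dahlem and Tusch, 2012; Poggio et al., 2014), or obtain a foveated lattice numerically (Cheung et al., 2016). The closest rigorous work is in control theory. Elia and Mitter (2001) showed that the coarsest quadratically stabilizing quantizer of a single-input linear system is logarithmic. Fagnani and Zampieri (2004) studied the trade-off between the number of quantizer cells and the time to reach a small set. These results do not identify the fastest map in a noisy loop. Our treatment of motor noise follows the signal-dependent model of Harris and Wolpert (1998).

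Let $z\in\mathbb C$ be the position of the target relative to the center of gaze. The fovea is the disc $|z|\le r$, and the rest of the field is $\Omega=\{r<|z|\le R\}$. By a *map* we mean any measurable field $\Sigma(z)$ of positive definite $2\times2$ matrices on $\Omega$, with $\Sigma$ and $\Sigma^{-1}$ bounded. The bounds may depend on the map and do not enter our results. The matrix $\Sigma^{-1}$ is the metric pulled back from the cortex, so $\Sigma$ describes, to first order, the localization error caused by unit cortical noise. The magnification is $M=(\det\Sigma)^{-1/2}$, and the cortical area is $\int_\Omega M\,d^2z$. The map is conformal if $\Sigma$ is everywhere a multiple of the identity $I$.

The target starts uniformly in the disc $|z|\le R$. Successive saccades move it according to

$$z_{n+1}=\left(\kappa^2|z_n|^2I+\Sigma(z_n)\right)^{1/2}Z_n . \tag{2}$$

Here $\kappa\ge0$ is the relative motor error, and the $Z_n$ are independent, centered, isotropic Gaussian vectors with $\mathbb E|Z_n|^2=1$. Let $\tau$ be the first $n$ with $|z_n|\le r$. The quantity to be minimized is $T=\mathbb E\tau$.

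The logarithmic map has $\Sigma=s|z|^2I$, and its area is

$$N=\pi\Lambda/s,\qquad \Lambda=2\ln(R/r). \tag{3}$$

We call a map *admissible* if its area is at most $N$. An error may carry the target beyond $R$. There we use $\Sigma=s|z|^2I$ for every map, at no cost in area.

The problem is specified by $\Lambda$ and two further parameters,

$$\sigma^2=\kappa^2+s,\qquad \varepsilon=s/\sigma^2\in(0,1]. \tag{4}$$

Thus $\sigma$ is the relative root-mean-square error under the logarithmic map, and $\varepsilon$ is the sensory share of its variance. The case $\varepsilon=1$ is Koulakov's model with Gaussian errors. Put $v=\gamma+\ln\sigma^{-2}$, where $\gamma$ is Euler's constant. **Throughout we assume $\sigma\le0.29$**, which gives $v\ge3$.

The logarithmic map needs $T_{\log}=\Lambda/v+O(1)$ saccades. Let $T_{\min}$ be the infimum of $T$ over admissible maps. We measure the distance of a map from the logarithmic one by

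$$D=\int_\Omega\min\left(1,\left\|\frac{\Sigma(z)}{s|z|^2}-I\right\|^2\right)d\mu,\qquad d\mu=\frac{d^2z}{\pi|z|^2}. \tag{5}$$

This distance detects anisotropy as well as wrong magnification. It lies between $0$ and $\mu(\Omega)=\Lambda$.

**Theorem 1.** *For each $\sigma\le0.29$ there is a number $\varepsilon_c\in(0,1]$ with the following properties, where $\Lambda\to\infty$ at fixed $\sigma$ and $\varepsilon$.*

**a** *If $\varepsilon<\varepsilon_c$, then $T_{\min}/T_{\log}\to1$. Every sequence of admissible maps with $T/T_{\log}\to1$ satisfies $D/\Lambda\to0$.*

**b** *If $\varepsilon_c<\varepsilon\le1$, then $\liminf T_{\min}/T_{\log}<1$.*

**c** *One has $\varepsilon_c\ge1/(1+10v)$, and $\varepsilon_c\le(\pi^3/3+o(1))/v$ as $\sigma\to0$. Moreover, $\varepsilon_c<1$ whenever $\sigma\le0.17$.*

Below the explicit lower bound in part **c**, a stronger statement holds for every size of the fovea.

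**Theorem 2.** *If $\varepsilon<1/(1+10v)$, there are constants $c,C>0$, depending only on $\sigma$ and $\varepsilon$, such that every admissible map satisfies*

$$T\ge T_{\log}+cD-C . \tag{6}$$

In this range, no redistribution of cortex saves more than a bounded number of saccades, however large the field. Any map at least as fast as the logarithmic one has bounded $D$. For a conformal power law, $D\ge c\min(\Lambda,(\alpha-1)^2\Lambda^3)$, so such a map must have $\alpha=1+O(\Lambda^{-3/2})$.

The upper bounds in Theorem 1 come from an explicit instability. Define

$$\chi(k)=\sigma^{-2ik}\,\Gamma(1-ik),\qquad F(k)=\operatorname{Re}\frac{ik\chi(k)}{1-\chi(k)} . \tag{7}$$

**Theorem 3.** *Suppose that $F(k)>1/\varepsilon-1/2$ for some $k>0$. Then there is a conformal map, with $E^2M$ periodic in $\ln E$ with period $\pi/k$, that for all large $\Lambda$ is admissible and has $T\le(1-c)T_{\log}$, where $c>0$ is independent of $\Lambda$. The hypothesis holds when $\varepsilon=1$ and $\sigma\le0.17$.*

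The mechanism is a resonance. Each saccade lowers $\ln E^2$ by $v$, with fluctuations of order one. Rings of high magnification spaced about one saccade apart can keep the target in step with them, so the regions between the rings are rarely used. This resembles the advantage of nested population codes (Mathis et al., 2012). Motor noise disturbs the phase of the trajectory and limits what extra cells can gain.

The resonance is also the main obstacle to a proof. The map determines which regions the target visits, so one cannot optimize against a fixed distribution of targets. We bound the benefit of an uneven distribution of visits by an entropy-like quantity. We then show that, with enough motor noise, creating the unevenness costs at least as much as it returns.

In conclusion, within the model (2), fast search selects the conformal logarithmic map from all possible maps when the sensory share is below $\varepsilon_c$, and fails to select it when the share is above $\varepsilon_c$. For precise saccades, motor noise is an essential part of this explanation of the scaling law.

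**Methods**

*Logarithmic coordinates*

Put

$$\rho=1-\varepsilon,\qquad A=\frac{\Sigma}{s|z|^2},\qquad y=(\det A)^{-1/2}.$$

A map is admissible exactly when $\int_\Omega(y-1)\,d\mu\le0$. Call a map *symmetric* if it is conformal and depends only on $|z|$. For a symmetric map, the variable $t=\ln(R^2/|z|^2)$ obeys

$$t_{n+1}=t_n+\delta(t_n)+S_n,\qquad \delta=-\ln(\rho+\varepsilon/y),\qquad S_n=-\ln(\sigma^2|Z_n|^2). \tag{M1}$$

The region $\Omega$ becomes $[0,\Lambda)$, the measure $\mu$ becomes $dt$, and $\delta=0$ for $t<0$. The density of $t_0$ is $\nu_0(t)=e^{-t}\mathbf 1_{t\ge0}$.

Since $|Z_n|^2$ is exponential with mean one, the steps $S_n$ have the log-concave density

$$\nu(t)=\sigma^{-2}\exp(-t-\sigma^{-2}e^{-t}).$$

They have mean $v$, variance $\pi^2/6$ and characteristic function $\chi$. Also $\mathbb Ee^{-S/2}=\sigma\Gamma(3/2)<1$.

Every map has $T<\infty$. Indeed, the probability of jumping from $\Omega$ into the fovea is bounded below, and excursions beyond $R$ have bounded mean duration. For symmetric maps, optional stopping gives

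$$vT+\mathbb E\sum_{n<\tau}\delta(t_n)=\mathbb Et_\tau-1. \tag{M2}$$

By log-concavity, $\mathbb E[S-x\mid S\ge x]$ is nonincreasing in $x$. The mean overshoot of a level is therefore bounded in terms of $\sigma$ and an upper bound on $\delta$. In particular, $T_{\log}=\Lambda/v+O(1)$.

*Reduction to symmetric maps*

The following comparison is in the spirit of Talenti (1976). It holds for all $\varepsilon$.

**Lemma 1.** *For every map there is a symmetric map with $T_*\le T$ and $\int y_*\,dt\le\int y\,d\mu+1$, for which $t+\delta(t)$ is nondecreasing on $(-\infty,\Lambda)$.*

*Proof.* Let $Q=\kappa^2|z|^2I+\Sigma$ and $V=\sqrt{\det Q}$. The arithmetic–geometric mean inequality gives $V\ge\kappa^2|z|^2+1/M$.

On $\Omega$, let $V_1=\min(V,\sigma^2R^2)$, and let $V_*$ be the radially nondecreasing rearrangement of $V_1$ with respect to area. Beyond $R$, put $V_1=V_*=\sigma^2|z|^2$. Then $V_*$ is nondecreasing on all of $|z|>r$.

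On $\Omega$ we have $V_1-\kappa^2|z|^2\ge\min(1/M,sR^2)\ge c_0$ for some $c_0>0$. Rearrangement preserves order, so $V_*-\kappa^2|z|^2\ge c_0$ as well. Hence $\Sigma_*=(V_*-\kappa^2|z|^2)I$ is a symmetric map. For this map, $t+\delta(t)=\ln(\sigma^2R^2/V_*)$ is nondecreasing in $t$.

We use the rearrangement inequality of Lorentz (1953): for convex $\Psi$ and bounded $f,g$ on a domain of finite measure, $\int\Psi(f-g)$ does not increase when both functions are rearranged in increasing order. Take $\Psi(x)=1/x$ for $x\ge c_0$, extended linearly below $c_0$. This gives

$$\int_\Omega M_*\,d^2z\le\int_\Omega\frac{d^2z}{V_1-\kappa^2|z|^2}\le\int_\Omega M\,d^2z+\frac\pi s ,$$

which is the area bound.

Let $h_n(z)$ and $h_n^*(z)$ be the means of $\min(\tau,n)$ from $z$ under the two maps. Coupling trajectories through the same $Z_n$ shows that $h_n^*$ is radially nondecreasing. We claim that each sublevel set of $h_n$ has area at most that of the corresponding sublevel set of $h_n^*$. This is clear for $n=0$.

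For any set $B$,

$$\mathbb P(Q^{1/2}Z\in B)\le1-e^{-|B|/(\pi V)},$$

with equality when $Q=VI$ and $B$ is a centered disc. The claim for $n$ therefore implies

$$\mathbb Eh_n(Q^{1/2}Z)\ge H_n(V),\qquad\text{where } H_n(V)=\mathbb Eh_n^*(\sqrt V Z).$$

The function $H_n$ is nondecreasing. Outside the fovea we thus have $h_{n+1}\ge1+H_n(V_1)$, while $h_{n+1}^*=1+H_n(V_*)$. The functions $V_1$ and $V_*$ are equimeasurable on $\Omega$ and equal beyond it, which proves the claim for $n+1$.

Centered discs also maximize the initial probability among sets of given area. Hence $\mathbb Eh_n(z_0)\ge\mathbb Eh_n^*(z_0)$. Letting $n\to\infty$ gives $T\ge T_*$. ∎

*Changing the sensory share*

**Lemma 2.** *Fix $\sigma$ and $\Lambda$, and let $\varepsilon<\varepsilon'\le1$. For every map admissible at $\varepsilon$, with distance $D$, there is a map at $\varepsilon'$ with the same $T$ and with*

$$\int_\Omega(y'-1)\,d\mu\le-cD,$$

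*where $c>0$ depends only on $\varepsilon/\varepsilon'$.*

*Proof.* Put $\theta=\varepsilon/\varepsilon'$ and $A'=I+\theta(A-I)$. The matrix in (2) equals $\sigma^2|z|^2[I+\varepsilon(A-I)]$, which is unchanged when $(\varepsilon,A)$ is replaced by $(\varepsilon',A')$. So $T$ is unchanged.

Let $\xi=(\xi_1,\xi_2)$ be the eigenvalues of $A-I$. The function $Y(\xi)=[(1+\xi_1)(1+\xi_2)]^{-1/2}$ has positive definite Hessian. Therefore

$$G(\xi)=\theta Y(\xi)+(1-\theta)-Y(\theta\xi)$$

is at least $c|\xi|^2$ for $|\xi|\le1/2$. It is also nondecreasing along rays, because

$$\frac{d}{d\ell}G(\ell\xi)=\theta\,[\nabla Y(\ell\xi)-\nabla Y(\theta\ell\xi)]\cdot\xi\ge0 .$$

After decreasing $c$, we obtain $y'-1\le\theta(y-1)-c\min(1,\|A-I\|^2)$. Integration proves the lemma. ∎

*Variation of the renewal density*

The response of the trajectory to a local change of the map is governed by $u=\sum_{n\ge1}\nu^{*n}$.

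**Lemma 3.** *The total variation $\|u'\|$ of $u$ is at most $2v$, and $vu-\mathbf 1_{t\ge0}$ is integrable on $\mathbb R$.*

*Proof.* We have $(\nu'/\nu)(S_j)=|Z_j|^2-1$. As in Stam (1959), the logarithmic derivative of $\nu^{*n}$ is the conditional mean, given the sum of $n$ steps, of the average of these $n$ variables. The mean absolute deviation of a gamma variable and Stirling's bound give

$$a_n:=\|(\nu^{*n})'\|_1\le\frac{2n^ne^{-n}}{n!}\le\frac{0.8}{\sqrt n}.$$

Put $W(t)=\mathbf 1_{t\ge0}-\mathbb P(S\le t)$. Then $\int W=v$, and $|W(t)|$ is the probability that $t$ lies between $0$ and $S$. Consequently

$$\int|W(t)|\,|t-v/2|\,dt\le\frac{v^2}8+\frac{\mathbb E(S-v/2)^2}2=vb,\qquad b=\frac v4+\frac{\pi^2}{12v}\ge1 .$$

Let $u_m=\sum_{n=1}^m\nu^{*n}$ and $g=\nu^{*l}*u_m'$. Telescoping gives $u_m'*W=\nu-\nu^{*(m+1)}$, so $\|g*W\|_1\le2$. Moreover,

$$\|g*W-vg(\cdot-v/2)\|_1\le vb\|g'\|_1\le vb\,a_l\|u_m'\|_1 .$$

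It follows that $\|g\|_1\le2/v+ba_l\|u_m'\|_1$. The sums defining $u_m'$ and $g$ differ only in $l$ terms at each end, so

$$\|u_m'\|_1\le\sum_{n=1}^{l}a_n+\sum_{n=m+1}^{m+l}a_n+\frac2v+ba_l\|u_m'\|_1 .$$

Choose $l=\lceil(1.6b)^2\rceil$. Then $ba_l\le1/2$ and $\sqrt l\le1.6b+1/(3.2b)$. Hence

$$\sum_{n\le l}a_n\le0.8(2\sqrt l-1)\le2.56b-0.3 .$$

For $v\ge3$ we obtain

$$\limsup_{m\to\infty}\|u_m'\|_1\le1.28v+8.22/v-0.6\le2v .$$

Thus the increasing limit $u$ is bounded and has total variation at most $2v$.

Finally, telescoping gives $(u*W)(t)=\mathbb P(S\le t)=\mathbf 1_{t\ge0}-W(t)$. Since $\|u*W-vu\|_1\le2v\int|tW(t)|\,dt<\infty$, the second assertion follows. ∎

*Optimality of the logarithmic map*

**Lemma 4.** *If $\varepsilon\le1/(1+10v)$, then every symmetric map, admissible or not, satisfies*

$$v^2T-v\Lambda+\varepsilon\int_0^\Lambda(y-1)\,dt\ge-C(\sigma). \tag{M3}$$

*Proof.* Let $p(t)\,dt$ be the mean number of visits to $dt\subset[0,\Lambda)$ before time $\tau$. Put $P=vp$ and $x=-\delta/\varepsilon$. Integrals without limits in this proof are over $[0,\Lambda)$. By (M2) and $t_\tau\ge\Lambda$, it is enough to prove

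$$\int(Px+y-1)\ge-C(\sigma). \tag{M4}$$

**Step 1: the benefit of uneven visits.** The variables $x$ and $y$ are related by $e^{\varepsilon x}=\rho+\varepsilon/y$. The function $w(x)=x+\ln y$ satisfies $w(0)=0$ and $w'=\rho(1-y)$.

For $x\ge0$ we have $y\le1/(1+x)$. For $x<0$ we have $y\ge e^{-\varepsilon x}$, so

$$y-1=y\,\frac{1-e^{\varepsilon x}}{\varepsilon}\ge\frac{e^{-\varepsilon x}-1}{\varepsilon}\ge|x| .$$

In both cases, integration gives $w\ge\rho(|x|-\ln(1+|x|))$. In particular,

$$w\ge\rho x^2/6\quad(|x|\le3),\qquad w\ge\rho|x|/2\quad(|x|>3).$$

Let $\lambda=\min(P,2)$. The inequalities $y\ge\lambda+\lambda\ln(y/\lambda)$ and $\lambda\ln\lambda-\lambda+1\le(\lambda-1)^2$ give

$$Px+y-1\ge\lambda w+(P-\lambda)x-(\lambda-1)^2 .$$

Since $x\ge(\ln\rho)/\varepsilon\ge-4/3$, we also have $x\ge|x|/2-2$.

Let $\phi(\xi)=\xi^2$ for $|\xi|\le1$ and $\phi(\xi)=2|\xi|-1$ otherwise. Then $\phi(P-1)=(\lambda-1)^2+2(P-\lambda)$. Split $P=P_1+P_2$, where $P_1=\lambda\mathbf 1_{|x|\le3}$. The preceding bounds combine to give

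$$Px+y-1\ge\frac\rho6P_1x^2+\frac\rho2P_2|x|-\phi(P-1). \tag{M5}$$

**Step 2: the cost of making the visits uneven.** Continue the trajectory from time $\tau$ onward with $\delta=0$. Let $q_n$ be the density of $t_n$, and let $p_n$ be its density on the event $n<\tau$. Then

$$q_{n+1}=q_n*\nu+\int p_n(t)\,[\nu(\cdot-t-\delta(t))-\nu(\cdot-t)]\,dt .$$

Iterate and sum over $n$. This is justified because $u$ is bounded and $T<\infty$. We find

$$\sum_{n\ge0}q_n=\nu_0+\nu_0*u+\int p(t)\,[u(\cdot-t-\delta(t))-u(\cdot-t)]\,dt .$$

On $[0,\Lambda)$, the left side exceeds $p$ by the visits after time $\tau$. Their total mass is at most $\int_{-\infty}^0u$, which is finite by Lemma 3. The same lemma shows that $v(\nu_0+\nu_0*u)-1$ is integrable on $[0,\infty)$.

Let $j_t$ be the indicator of the interval between $t$ and $t+\delta(t)$, multiplied by the sign of $\delta(t)$. The bracket in the last display equals $-u'*j_t$. Setting $J_i=\int P_i(t)j_t\,dt$, we obtain on $[0,\Lambda)$

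$$P-1=e-u'*J_1-u'*J_2,\qquad \int|e|\le C(\sigma). \tag{M6}$$

Clearly $\|J_2\|_1\le\varepsilon\int P_2|x|$. To bound $J_1$, write

$$\|J_1\|_2^2=\iint P_1(t)P_1(t')\,\langle j_t,j_{t'}\rangle\,dt\,dt' .$$

Discard pairs with opposite signs of $\delta$, whose contribution is nonpositive. At the cost of a factor $2$, restrict to $|\delta(t')|\le|\delta(t)|$. The support of $j_t$ has length $|\delta(t)|$. For each point of it, the remaining $t'$ whose intervals contain that point lie in an interval of length $|\delta(t)|$. Since $P_1\le2$,

$$\|J_1\|_2^2\le4\int P_1\delta^2=4\varepsilon^2\int P_1x^2 .$$

Now $\phi(\xi+\xi')\le\xi^2+2|\xi'|$. Equation (M6), Young's convolution inequality and $\|u'\|\le2v$ therefore give

$$\int\phi(P-1)\le16\varepsilon^2v^2\int P_1x^2+4\varepsilon v\int P_2|x|+C(\sigma). \tag{M7}$$

The hypothesis says that $\varepsilon v\le\rho/10$. The two coefficients in (M7) are thus at most $0.16\rho^2\le\rho/6$ and $0.4\rho\le\rho/2$. Integrating (M5) and applying (M7) proves (M4). ∎

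*Proof of Theorem 2.* Take an admissible map. Transfer it to $\varepsilon'=1/(1+10v)$ by Lemma 2, and then apply Lemma 1. The result is a symmetric map with $T_*\le T$ and $\int(y_*-1)\,dt\le1-cD$. Lemma 4 gives

$$v^2T\ge v\Lambda+\varepsilon'(cD-1)-C .$$

Since $T_{\log}=\Lambda/v+O(1)$, this is (6). ∎

*Instability to rings*

*Proof of Theorem 3.* Choose $d$ with $1/\varepsilon-1/2<2d<F(k)$. For small $\omega>0$, take the symmetric map with

$$\delta(t)=\omega\cos kt-\omega^2d\qquad(0\le t<\Lambda).$$

By (M1),

$$\varepsilon(y-1)=\delta+(1/\varepsilon-1/2)\delta^2+O(\delta^3).$$

The average over a period is negative for small $\omega$, so the map is admissible for large $\Lambda$.

Consider the test function

$$\psi(t)=t+\omega\operatorname{Re}\frac{e^{ikt}}{1-\chi(k)}+\omega^2\operatorname{Re}(c_2e^{2ikt}).$$

In its mean increment from $t\in[0,\Lambda)$, the terms of order $\omega$ cancel. The coefficient of $\omega^2$ is

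$$-d+\cos kt\,\operatorname{Re}\frac{ik\chi(k)e^{ikt}}{1-\chi(k)}+\operatorname{Re}\left[c_2(\chi(2k)-1)e^{2ikt}\right].$$

The middle term is $F(k)/2$ plus a second harmonic. Since $|\chi(2k)|<1$, we can choose $c_2$ to cancel that harmonic. The mean increment is then $v+\omega^2(F(k)/2-d)+O(\omega^3)$, uniformly in $t$. For a fixed small $\omega$, it is at least some $v'>v$.

For small $\omega$, the quantity $\mathbb E[e^{-t_n/2};\,n<\tau]$ decays geometrically. The mean number of visits to $t<0$ is therefore bounded independently of $\Lambda$. The mean increment of $\psi$ there and the mean final overshoot are also bounded. Optional stopping gives $v'T\le\Lambda+O(1)$, which proves the first assertion.

To evaluate $F$, write $\chi(k)=me^{-i\vartheta}$. The product formula for the gamma function gives

$$m^2=\frac{\pi k}{\sinh\pi k},\qquad \vartheta=2\pi-k\ln\sigma^{-2}-\Theta(k),\qquad \Theta(k)=\gamma k-\sum_{j\ge1}\left(\frac kj-\arctan\frac kj\right),$$

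and

$$F=\frac{km\sin\vartheta}{1+m^2-2m\cos\vartheta}. \tag{M8}$$

As a function of $\vartheta\in[0,\pi]$, this expression increases up to $\vartheta_*=\arccos\frac{2m}{1+m^2}$ and then decreases. Its maximum is $F_*(k)=km/(1-m^2)$. With $X=\pi k$,

$$F_*^{-2}=\pi^2\,\frac{\sinh X-X}{X^3}\left(1-\frac X{\sinh X}\right).$$

Both factors increase with $X$, so $F_*$ decreases. As $k\to0$, we have $F_*(k)\sim6/(\pi^2k)$ and $\vartheta\to2\pi$. The intermediate value theorem now gives

$$\vartheta(k_0)\le\vartheta_*(k_0)\quad\Longrightarrow\quad\sup_kF(k)\ge F_*(k_0). \tag{M9}$$

Take $k_0=1.4$, for which $m=0.3289\ldots$ and $F_*>0.51$. Evaluate two terms of the series for $\Theta$ and bound the rest by $\xi-\arctan\xi\le\xi^3/3$. This gives $\Theta(k_0)>0.198$. Hence $\vartheta(k_0)<1.125$ whenever $\sigma\le0.17$.

If $\vartheta(k_0)\le\vartheta_*(k_0)$, then (M9) gives $\sup F>0.51$. Otherwise $F(k_0)$ is at least the value of (M8) at $\vartheta=1.125$, which exceeds $0.503$. In either case $\sup F>1/2$, as required for $\varepsilon=1$. ∎

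*The threshold*

*Proof of Theorem 1.* By Lemma 2, $T_{\min}$ is nonincreasing in $\varepsilon$ at fixed $\sigma$ and $\Lambda$. It never exceeds $T_{\log}$, which does not depend on $\varepsilon$. The values of $\varepsilon$ for which $T_{\min}/T_{\log}\to1$ therefore form an initial interval of $(0,1]$. Let $\varepsilon_c$ be its supremum. This gives **b** and the first assertion of **a**.

Theorem 2 gives the lower bound in **c**. Theorem 3 gives $\varepsilon_c\le1/(1/2+\sup F)$ whenever $\sup F>1/2$, so $\varepsilon_c<1$ for $\sigma\le0.17$. For small $\sigma$, take $k_0=2\pi/\ln\sigma^{-2}$. Then $\vartheta(k_0)=-\Theta(k_0)<0$, and (M9) gives $\sup F\ge(3/\pi^3-o(1))v$. This completes **c**.

It remains to prove the uniqueness assertion in **a**. Fix $\varepsilon<\varepsilon'<\varepsilon_c$. Suppose that, along a sequence $\Lambda\to\infty$, some admissible maps have $T\le(1+o(1))\Lambda/v$ while $D/\Lambda$ stays bounded away from zero. Lemmas 2 and 1 produce symmetric maps at $\varepsilon'$ such that $f(t)=t+\delta(t)$ is nondecreasing and

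$$T_*\le(1+o(1))\Lambda/v,\qquad \int_0^\Lambda y\,dt\le(1-2\beta)\Lambda,$$

for some fixed $\beta>0$. We will spend the spare area on a longer field.

First we bound the mean time $h(t)$ needed to reach level $\Lambda$ from $t$. This function is nonincreasing, so $h(1)\le T_*/(1-e^{-1})$. Since $f(t)\ge\min(t,0)$, the trajectory stays ahead of the chain $t\mapsto\min(t,0)+S$. That chain passes level $1$ in mean time at most $C(1+t_-)$, where $t_-=\max(-t,0)$. Thus

$$h(t)\le C(\Lambda+t_-). \tag{M10}$$

Let $\delta_\beta>0$ be the value of $\delta$ corresponding to $y=1+\beta$. Define a map on $[0,2\Lambda)$ by

$$\tilde\delta=\begin{cases}\delta,&t<\Lambda-\sqrt\Lambda,\\ \max(\delta,\delta_\beta),&\Lambda-\sqrt\Lambda\le t<\Lambda,\\ \delta_\beta,&\Lambda\le t<2\Lambda.\end{cases}$$

Its normalized area is at most $(1-2\beta)\Lambda+(1+\beta)(\Lambda+\sqrt\Lambda)$, so it is admissible for large $\Lambda$. Because $f$ is nondecreasing and $\tilde\delta\ge\delta$, the new trajectory reaches level $\Lambda$ no later than the old one driven by the same steps.

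On reaching level $\Lambda$, begin an *attempt*, which ends when the trajectory is outside $[\Lambda-\sqrt\Lambda,2\Lambda)$. If it ends below this interval, wait until level $\Lambda$ is reached again and repeat.

During an attempt, $\delta_\beta\le\tilde\delta\le-\ln(1-\varepsilon')$. Its mean duration is therefore at most $(\Lambda+C)/(v+\delta_\beta)$. Also, $e^{-t_n/2}$ is a supermartingale during the attempt, so its endpoint satisfies $\mathbb Ee^{-t_{\rm end}/2}\le e^{-\Lambda/2}$. The attempt thus fails with probability at most $e^{-\sqrt\Lambda/2}$, and $\mathbb E(t_{\rm end})_-\le2e^{-\Lambda/2}$.

By (M10), the mean recovery time per attempt is $o(1)$. The mean number of attempts is at most $1+o(1)$. The total mean time is consequently at most

$$(1+o(1))\left(\frac\Lambda v+\frac\Lambda{v+\delta_\beta}\right).$$

This is smaller than $2\Lambda/v$ by a fixed fraction, which contradicts $\varepsilon'<\varepsilon_c$. ∎

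*Relation to measured saccades*

The table gives sufficient conditions for Theorem 2. The last column uses $R/r=90$.

| Total error $\sigma$ | $v$ | Sensory error $\sqrt s$ at most | Alternatively, $N$ at least |
|---|---|---|---|
| 0.20 | 3.80 | 0.032 | $2.8\times10^4$ |
| 0.17 | 4.12 | 0.026 | $4.2\times10^4$ |
| 0.10 | 5.18 | 0.013 | $1.5\times10^5$ |

These values of $N$ are below the roughly $10^6$ fibers of the human optic nerve, although only part of that capacity may serve saccades. Koulakov (2010) estimated a mean error of 17% from the data of Deubel (1985). For isotropic Gaussian errors this corresponds to $\sigma\approx0.19$, slightly above the range in which we prove instability without motor noise.

Van Beers (2007) found that localization uncertainty and motor noise make comparable contributions to saccadic scatter. Such a share is outside the range of Theorem 2, and we have not determined $\varepsilon_c$ exactly. In addition, $R/r=90$ gives only $\Lambda\approx9$, and we have not evaluated the constants in (6). The theorems therefore do not decide on which side of the threshold the human visual system lies.
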